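# Primal-dual algorithm for convex sums of nonconvex costs: Convergence from a convex storage function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time primal-dual algorithm over weight-unbalanced digraphs when the local costs are smooth and nonconvex and their sum is merely convex. Under an explicit bound on a constant gain, we prove that every trajectory has finite length and converges to an optimal equilibrium, with cost error $o(1/t)$. No strong convexity, error bound, Łojasiewicz inequality or compactness is assumed. The proof rests on a general principle: in finite dimensions, a curve or sequence has finite length if it descends a convex function that has a minimizer, at an angle to the level sets that is bounded away from zero. The angle may be arbitrarily small. The principle also covers gradient tracking over switching networks, and it removes the Kurdyka–Łojasiewicz hypothesis from the standard abstract convergence theorem for descent methods when the objective is convex. Finally, we show that the overshoot of the algorithm is unbounded as the dimension grows, so no dimension-free quadratic storage function can certify the result.

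## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging estimates with their neighbors. The primal-dual flow of Wang and Elia [1] is a basic method for this task, because it reaches exact optimality with constant gains. For convex local costs, its convergence over weight-balanced digraphs was established in [2], and a related flow was analyzed in [3].

Local convexity is lost when agents mask their costs with functions that sum to zero, although the global problem is unchanged. Li, Antsaklis and Lin [4] recently showed by a dissipativity argument that the primal-dual flow tolerates nonconvex local costs if their sum is *strongly* convex. Their admissible gain vanishes with the modulus of strong convexity. Strong convexity of the sum is also required by the adaptive method in [5] and the accelerated method in [6], while [7] uses the Polyak–Łojasiewicz inequality. Merely convex sums have been treated with vanishing stepsizes on a compact set [8]. Nonconvex analyses give stationarity of limit points [9], and convergence under the Kurdyka–Łojasiewicz (KL) inequality [10]. These results leave a basic question unanswered: is convexity of the sum enough for the constant-gain algorithm to converge? If the set of minimizers is unbounded, they do not even show that trajectories stay bounded.

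Three standard tools fall short here. First, quadratic storage functions centered at a minimizer cannot work uniformly in the dimension, as we prove below. Second, descent arguments [11, 12] need the KL inequality, which fails for some smooth convex functions in the plane [13]. Some descent methods, including exact line search, in fact fail to converge on such functions [14]. Third, exact gradient curves of convex functions are self-contracted, and bounded self-contracted curves have finite length [15, 16, 17]. However, the network average follows only a perturbed gradient flow. Of the two relaxations of self-contractedness in [18], one gives finite length for a tolerance below the reciprocal of the dimension, and the other admits bounded curves of infinite length in $\mathbb R^3$.

We answer the question affirmatively. The contributions are the following.

- We prove that a convex storage function and an angle condition imply finite length, for every positive angle constant and in every finite dimension (Theorem 1). To our knowledge, this principle is new. It shows that convexity can replace the Łojasiewicz hypotheses of [11, 12].
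- We deduce that the primal-dual flow converges for every convex sum that has a minimizer (Theorem 2). The gain bound is explicit and independent of the dimension. Convergence also holds for discrete-time gradient tracking over switching networks (Corollary 1).
- We show that, on every digraph and for every admissible gain, the overshoot can be of order at least $\sqrt m$ in dimension $m$, even if the sum is quadratic (Theorem 3).

Section 2 collects background, and Section 3 states the problem and the algorithm. Section 4 contains the convergence results. Section 5 constructs the example with large overshoot, and Section 6 concludes.

## 2 Preliminaries

*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf 1$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\operatorname{conv}$ for the convex hull.

*Convex analysis:* For a proper convex function $V$, a vector $g$ belongs to $\partial V(\xi)$ if $V(\xi')\ge V(\xi)+\langle g,\xi'-\xi\rangle$ for all $\xi'$. By Carathéodory's theorem, each point in the convex hull of a subset of $\mathbb R^n$ is a convex combination of at most $n+1$ of its points.

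*Graph theory:* Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $L$, so that $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The following facts are standard; see [4, Lemma 1].

**Lemma 1.** *If $\mathcal G$ is strongly connected, there are a positive vector $r$ and a constant $\rho>0$, the generalized algebraic connectivity, such that $r^\top L=0$, $r^\top\mathbf 1=1$, and $\sum_ir_ix_i(Lx)_i\ge\rho\sum_ir_ix_i^2$ whenever $r^\top x=0$.*

For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nm}$, define
$$\|\mathbf x\|_r^2=\sum_ir_i\|x_i\|^2,\qquad \bar x=\sum_ir_ix_i,\qquad \mathbf x_\perp=\mathbf x-\mathbf 1\otimes\bar x .$$
This splitting is orthogonal for the associated inner product $\langle\cdot,\cdot\rangle_r$. The matrix $\mathbf L=L\otimes I_m$ is invertible on the subspace $\{\bar x=0\}$. We write $\mathbf L^{-1}$ for this inverse, whose norm is at most $1/\rho$.

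*Dissipativity:* A system is dissipative with respect to a supply rate if some nonnegative storage function has derivative at most that rate, almost everywhere along each trajectory.

## 3 Formulation and algorithm

Agent $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$, and the network solves
$$\min_{x\in\mathbb R^m}\ \tilde f(x):=\sum_{i=1}^Nf_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ has an $l_i$-Lipschitz gradient. The sum $\tilde f$ is convex and attains its minimum $\tilde f^*$.

**Assumption 2.** The digraph $\mathcal G$ is strongly connected.

Put $\bar f_i=f_i/r_i$, and let $\nabla\bar f(\mathbf x)$ stack the vectors $\nabla\bar f_i(x_i)$. The algorithm studied in [4] is
$$\dot{\mathbf x}=-\gamma\nabla\bar f(\mathbf x)-\mathbf L\mathbf z-\alpha\mathbf L\mathbf x,\qquad \dot{\mathbf z}=\beta\mathbf L\mathbf x,\tag{2}$$
with positive gains $\alpha,\beta,\gamma$. Its vector field is globally Lipschitz, so solutions are unique and exist for all time. Fix $l>0$ with $l\ge\max_il_i/r_i$. We impose the gain condition
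$$\alpha^2>4\beta,\qquad \gamma\le\frac{\beta\sqrt{\alpha^2-4\beta}}{2\alpha^2}\cdot\frac{\rho}{l}.\tag{3}$$

The kernel of $\mathbf L$ is the consensus subspace, and its range is $\{\bar x=0\}$. Hence, as in [4, Lemma 2], the set $\mathcal E$ of equilibria of (2) consists of the pairs with
$$\mathbf x=\mathbf 1\otimes x^*,\qquad \nabla\tilde f(x^*)=0,\qquad \mathbf z_\perp=-\gamma\mathbf L^{-1}\nabla\bar f(\mathbf x).\tag{4}$$

**Remark 1.** The algorithm and the network model are those of [4], including the knowledge of $r_i$ by agent $i$. Only strong convexity has been dropped. The solution set may now be any nonempty closed convex set, and $\tilde f$ may be arbitrarily flat near it.

## 4 Main results

We first write (2) as a centralized gradient flow in feedback with a dissipative subsystem. We then prove the finite-length principle and apply it to this loop.

Let $a>b>0$ satisfy $a+b=\alpha$ and $ab=\beta$. Put $d=a-b=\sqrt{\alpha^2-4\beta}$ and $\lambda=\rho b/2$. With $\mathbf g=\nabla\bar f(\mathbf x)$ and $\mathbf g^0=\nabla\bar f(\mathbf 1\otimes\bar x)$, define
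$$\mathbf q_\nu=(\mathbf z+\nu\mathbf x)_\perp+\gamma\mathbf L^{-1}\mathbf g^0_\perp,\qquad \nu\in\{a,b\}.$$
Coordinates of the form $\mathbf z+\nu\mathbf x$ go back to [2]. Here they are centered using the current average instead of a minimizer. We have $\mathbf x_\perp=(\mathbf q_a-\mathbf q_b)/d$. Since $\beta-\nu\alpha=-\nu^2$, dynamics (2) gives, almost everywhere,
$$\dot{\bar x}=-\gamma\nabla\tilde f(\bar x)+e,\qquad e=-\gamma(\bar g-\bar g^0),\tag{5}$$
$$\dot{\mathbf q}_\nu=-\nu\mathbf L\mathbf q_\nu-\nu\gamma(\mathbf g-\mathbf g^0)_\perp+\gamma\mathbf L^{-1}\dot{\mathbf g}^0_\perp .\tag{6}$$

**Lemma 2.** *Under Assumptions 1 and 2 and condition (3), the function $w=\|\mathbf q_a\|_r/a+\|\mathbf q_b\|_r/b$ satisfies*
$$\dot w\le-\lambda w+\tfrac12\|\dot{\bar x}\|\quad\text{a.e.},\qquad \|e\|\le\lambda w.\tag{7}$$
*In particular, (6) is dissipative with supply rate $\frac12\|\dot{\bar x}\|-\|e\|$.*

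**Proof.** Let $S=\|\mathbf q_a\|_r+\|\mathbf q_b\|_r$, so that $bw\le S\le aw$. Lipschitz continuity gives $\|\mathbf g-\mathbf g^0\|_r\le lS/d$ and $\|\dot{\mathbf g}^0\|_r\le l\|\dot{\bar x}\|$. By (6) and Lemma 1,
$$\dot w\le-\rho S+\frac{2\gamma l}{d}S+\frac{\gamma l\alpha}{\rho\beta}\|\dot{\bar x}\|.$$
Condition (3) yields $2\gamma l/d\le\rho/4$ and $\gamma l\alpha/(\rho\beta)\le d/(2\alpha)\le1/2$. This proves the first inequality. The second follows from $\|e\|\le\gamma law/d\le(a/\alpha)^2\lambda w$. $\square$

The main step is geometric. For a finite sequence $\xi_0,\dots,\xi_T$, write
$$s_k=\|\xi_{k+1}-\xi_k\|,\qquad \Lambda_{k,j}=s_k+\dots+s_{j-1},\qquad\Lambda_{k,k}=0.$$
Given $c\in(0,1]$, call the sequence *$c$-separated* if there are vectors $h_k$ with $\|h_k\|\le1$ such that
$$\langle h_k,\xi_j-\xi_k\rangle\ge c\,s_k\qquad\text{for all }0\le k<j\le T.\tag{8}$$
Thus each point is separated from the convex hull of its successors by a fraction of the *next step*. The following lemma improves this to a fraction of the *whole length traveled*.

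**Lemma 3.** *For every $n\ge0$ and $c\in(0,1]$ there is $\kappa_n(c)\in(0,1]$ with the following property. For each $c$-separated sequence in $\mathbb R^n$, there is a vector $v$ with $\|v\|\le1$ such that*
$$\langle v,\xi_j-\xi_0\rangle\ge\kappa_n(c)\,\Lambda_{0,j}\qquad\text{for all }j.\tag{9}$$
*In particular, $\Lambda_{0,T}\le\|\xi_T-\xi_0\|/\kappa_n(c)$.*

**Proof.** We use induction on $n$, for all $c$ simultaneously. The case $n=0$ is trivial. Let $n\ge1$ and set
$$\kappa=\kappa_{n-1}(c/4),\qquad K=\frac2{c\kappa},\qquad \delta=\frac{c^2\kappa}{16},\qquad \epsilon=\frac{\delta}{2(K+1)}.$$
Let $\xi_0,\dots,\xi_T$ be $c$-separated in $\mathbb R^n$. After deleting consecutive repetitions, we may assume that $T\ge1$ and all $s_k>0$. The points are then distinct by (8). Every block of consecutive terms is again $c$-separated.

*Step 1: In dimension $n-1$, small violations of (8) are harmless.* Let $y_0,\dots,y_t$ lie in a Euclidean space of dimension $n-1$, with steps $s'_k$ and lengths $\Lambda'_{k,j}$. Suppose that $\|h'_k\|\le1$ and
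$$\langle h'_k,y_j-y_k\rangle\ge\frac c2s'_k-\frac{c\kappa}8\Lambda'_{k+1,j}\qquad\text{for all }k<j.\tag{10}$$
We claim that this sequence is $(c/4)$-separated.

We argue backward from the last point. Suppose that $y_{k+1},\dots,y_t$ is $(c/4)$-separated. The hypothesis in dimension $n-1$ supplies $v$ with $\|v\|\le1$ and $\langle v,y_j-y_{k+1}\rangle\ge\kappa\Lambda'_{k+1,j}$ for all $j>k$. Therefore
$$\Big\langle h'_k+\frac c8v,\ y_j-y_k\Big\rangle\ge\frac{3c}8s'_k\qquad\text{for all }j>k.$$
The vector $h'_k+cv/8$ has norm at most $9/8$. Dividing it by $9/8$ shows that $y_k,\dots,y_t$ is $(c/4)$-separated.

*Step 2: A sequence that starts near the middle of a long future segment is short.* Suppose that $\operatorname{conv}\{\xi_j:j\ge i\}$ contains the segment $I=[p-Ru,p+Ru]$, where $\|u\|=1$, $R>0$ and $\|\xi_0-p\|\le2\epsilon R$. We claim that
$$\Lambda_{0,t}\le K\|\xi_0-p\|\qquad\text{for all }t\le i.\tag{11}$$

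This is clear for $t=0$. Assume it for $t-1$, where $1\le t\le i$. For $k<t$ we then have $\|\xi_k-p\|\le(K+1)\|\xi_0-p\|\le\delta R$. For these $k$, inequality (8) remains true when $\xi_j$ is replaced by any point of $I$. Using the two endpoints and the center gives
$$|\langle h_k,u\rangle|\le\delta,\qquad c\,s_k\le\delta R\qquad(k<t).$$
In particular $\|\xi_t-p\|\le(1+1/c)\delta R\le R$. Hence the point $p'=p+\langle u,\xi_t-p\rangle u$ lies in $I$. It has the same $u$-coordinate as $\xi_t$.

Let $P$ be the orthogonal projection onto $u^\perp$. Put $y_k=P\xi_k$ for $k\le t$, and $y_{t+1}=Pp'=Pp$. For $k<t$ and $k<j\le t+1$, inequality (8) gives
$$\langle Ph_k,y_j-y_k\rangle\ge c\,s_k-\delta\Lambda_{k,\min\{j,t\}},\tag{12}$$
where $p'$ takes the place of $\xi_j$ if $j=t+1$. Taking $j=k+1$ shows that $s_k\ge s'_k\ge(c-\delta)s_k\ge cs_k/2$. Since $2\delta/c=c\kappa/8$, inequality (12) implies (10) for $k<t$. For $k=t$, inequality (10) holds with $h'_t$ the direction of the last step, or zero if that step vanishes.

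By Step 1, the sequence $y_0,\dots,y_{t+1}$ is $(c/4)$-separated in $u^\perp$. Consequently,
$$\Lambda_{0,t}\le\frac2c\Lambda'_{0,t+1}\le\frac{2}{c\kappa}\|y_{t+1}-y_0\|\le K\|\xi_0-p\|.$$
This proves (11).

*Step 3: The future lies in a uniformly pointed cone.* Translate so that $\xi_0=0$, and put $u_j=\xi_j/\|\xi_j\|$ for $j\ge1$. We first show that
$$\|u_i+y\|\ge\epsilon\quad\text{for every nonnegative combination $y$ of }\{u_j:j>i\}.\tag{13}$$
Suppose not. Then $\|y\|>1-\epsilon$, and $y=q/\mu$ for some $\mu>0$ and $q\in\operatorname{conv}\{\xi_j:j>i\}$. Define
$$2R=\big(\|\xi_i\|^{-1}+\mu^{-1}\big)^{-1},\qquad p=2R(u_i+y).$$
The point $p$ lies on the segment $[\xi_i,q]$, and $\|p\|<2\epsilon R$. Moreover, $\|\xi_i\|\ge2R$ and $\|q\|\ge2R(1-\epsilon)$. Both endpoints are therefore at distance at least $R$ from $p$. Step 2 applies and gives
$$2R\le\|\xi_i\|\le\Lambda_{0,i}\le2K\epsilon R<R,$$
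a contradiction. Thus (13) holds.

Let $z$ be the point of least norm in $\operatorname{conv}\{u_j:j\ge1\}$. Write it as a convex combination $z=\sum_j\theta_ju_j$ with at most $n+1$ nonzero weights. By (13),
$$\epsilon\theta_i\le\Big\|\sum_{j\ge i}\theta_ju_j\Big\|\le\|z\|+\sum_{j<i}\theta_j .$$
Each nonzero weight thus multiplies the running total $\|z\|+\sum_{j<i}\theta_j$ by at most $1+1/\epsilon$. The final total is at least $1$, so
$$\|z\|\ge\epsilon_1:=(1+1/\epsilon)^{-n-1}.$$
Minimality of $z$ gives $\langle z/\|z\|,u_j\rangle\ge\epsilon_1$ for all $j\ge1$. Applying this argument to every tail of the sequence, we obtain unit vectors $v_k$, $k<T$, with
$$\langle v_k,\xi_j-\xi_k\rangle\ge\epsilon_1\|\xi_j-\xi_k\|\qquad\text{for all }j>k.\tag{14}$$

*Step 4: Bounding the length.* Choose an $\epsilon_1$-net of the ball of radius $2$ in $\mathbb R^n$, contained in that ball. Its cardinality $M$ can be taken to depend only on $n$ and $c$. Label each $k<T$ by a net point $o$ with $\|o-h_k-v_k\|\le\epsilon_1$. By (8) and (14),
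$$\langle o,\xi_j-\xi_k\rangle\ge c\,s_k\qquad\text{for all }j>k.$$
Let $k_1<\dots<k_t$ be the indices with label $o$. Telescoping along $\xi_{k_1},\dots,\xi_{k_t},\xi_T$ gives
$$c(s_{k_1}+\dots+s_{k_t})\le\langle o,\xi_T-\xi_{k_1}\rangle\le2\big(\|\xi_T-\xi_0\|+\Lambda_{0,k_1}\big).$$
Order the labels by first appearance. Let $A_i$ be $\|\xi_T-\xi_0\|$ plus the total length of the steps carrying the first $i$ labels. All steps before $k_1$ carry earlier labels, so $A_i\le(1+2/c)A_{i-1}$. Hence
$$\Lambda_{0,T}\le(1+2/c)^M\|\xi_T-\xi_0\|.$$
The same bound holds for each initial block $\xi_0,\dots,\xi_j$. Together with (14), it proves (9) with $v=v_0$ and $\kappa_n(c)=\epsilon_1(1+2/c)^{-M}$. $\square$

**Remark 2.** The passage from pointed cones to bounded length is the idea of Manselli and Pucci [15]; see also [16, 18]. In those works, pointedness follows from inequalities between distances, which (8) does not provide. Steps 1–3 supply it instead. Induction on the dimension has also been used for self-contracted curves in normed spaces [17] and for chasing nested convex bodies [19].

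We now state the finite-length principle.

**Theorem 1.** *Let $V:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with a minimizer $\xi^*$. Let $c\in(0,1]$.*

*i) Suppose that $g_k\in\partial V(\xi_k)$, that $\xi_{k+1}=\xi_k$ whenever $g_k=0$, and that*
$$V(\xi_k)-V(\xi_{k+1})\ge c\,\|g_k\|\,\|\xi_{k+1}-\xi_k\|.$$
*Then $\sum_k\|\xi_{k+1}-\xi_k\|\le\|\xi_0-\xi^*\|/\kappa_n(c)$.*

*ii) Suppose that $V$ and $\xi:[0,\infty)\to\mathbb R^n$ are continuously differentiable, that $\dot\xi=0$ whenever $\nabla V(\xi)=0$, and that*
$$\frac{d}{dt}V(\xi)\le-c\,\|\nabla V(\xi)\|\,\|\dot\xi\|.$$
*Then $\int_0^\infty\|\dot\xi\|\,dt\le\|\xi(0)-\xi^*\|/\kappa_n(c/2)$.*

*iii) Suppose that, for some $c_1,c_2>0$ and $g_{k+1}\in\partial V(\xi_{k+1})$,*
$$V(\xi_{k+1})+c_1\|\xi_{k+1}-\xi_k\|^2\le V(\xi_k),\qquad \|g_{k+1}\|\le c_2\|\xi_{k+1}-\xi_k\|$$
*for all $k\ge0$. Then $(\xi_k)$ has finite length and converges to a minimizer of $V$.*

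**Proof.** i) Put $h_k=-g_k/\|g_k\|$, or $h_k=0$ if $g_k=0$. If $V(p)\le V(\xi_{k+1})$, convexity gives
$$\langle-g_k,p-\xi_k\rangle\ge V(\xi_k)-V(p)\ge c\|g_k\|s_k.$$
This applies to all later iterates and to $\xi^*$. Hence $\xi_0,\dots,\xi_T,\xi^*$ is $c$-separated for every $T$, the condition on the last step being trivial. Lemma 3 gives the bound.

ii) Once $\nabla V(\xi)$ vanishes, $V(\xi)$ stays minimal and the curve is constant. It therefore suffices to treat an interval $[0,T]$ on which $\nabla V(\xi)\neq0$. For every sufficiently fine partition $(t_k)$, we have $\|\nabla V(\xi(t))\|\ge\frac12\|\nabla V(\xi(t_k))\|$ on $[t_k,t_{k+1}]$. Integration shows that the points $\xi(t_k)$ satisfy i) with constant $c/2$. Refining the partition proves the claim.

iii) If some $s_k=0$, then $\xi_{k+1}$ is a minimizer and the sequence is constant from there on. So assume that all $s_k>0$. Then no iterate is a minimizer, and all $g_k\ne0$. Call $k\ge1$ *good* if $s_k\ge s_{k-1}/2$. If only finitely many indices are good, the steps eventually decay geometrically, and the length is finite.

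Otherwise, let $k<k'$ be consecutive good indices. Then $\Lambda_{k,k'}\le2s_k$ and $\|g_k\|\le2c_2s_k$, so
$$\|g_k\|\,\|\xi_{k'}-\xi_k\|\ge V(\xi_k)-V(\xi_{k'})\ge c_1s_k^2\ge\frac{c_1}{4c_2}\|g_k\|\,\Lambda_{k,k'}.$$
Thus the good subsequence satisfies i), and each $\Lambda_{k,k'}$ is at most $4c_2/c_1$ times the corresponding step of that subsequence. The total length is again finite.

Finally, $V(\xi_k)-V(\xi^*)\le\|g_k\|\|\xi_k-\xi^*\|\to0$. By lower semicontinuity, the limit is a minimizer. $\square$

**Remark 3.** Parts i) and ii) use the descent and angle conditions of [11], and part iii) uses the two descent conditions of [12]. Those papers obtain convergence from a Łojasiewicz inequality. Theorem 1 obtains it from convexity, without assuming bounded iterates. For example, part ii) applies to $\dot\xi=-B(t)\nabla V(\xi)$ for any continuous, bounded matrix function $B$ whose symmetric part is uniformly positive definite.

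The next theorem answers the question raised in the introduction.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (3) hold. Every solution of (2) has the following properties.*

*i) It converges to a point of $\mathcal E$. In particular, all $x_i(t)$ converge to the same solution of (1).*

*ii) For a constant $C$ depending only on $m$, $L$, $l$ and the gains,*
$$\int_0^\infty\|(\dot{\mathbf x},\dot{\mathbf z})\|\,dt\le C\operatorname{dist}\big((\mathbf x(0),\mathbf z(0)),\mathcal E\big).$$
*Hence every equilibrium is Lyapunov stable.*

*iii) $\tilde f(x_i(t))-\tilde f^*=o(1/t)$ for each $i$, and $\|\mathbf x_\perp(t)\|^2=o(1/t)$.*

**Proof.** We replace the network state by a scalar that dominates it, in the manner of the dynamic signals of [20]. Let
$$\dot\sigma=-\lambda\sigma+\tfrac12\|\dot{\bar x}\|,\qquad\sigma(0)=w(0).$$
By Lemma 2, $w\le\sigma$ and $\|e\|\le\lambda\sigma$. Consider the continuously differentiable curve $\xi=(\bar x,\sigma)$ in $\mathbb R^{m+1}$ and the *convex* storage function
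$$V(x,\sigma)=\gamma\big(\tilde f(x)-\tilde f^*\big)+\frac\lambda2\sigma^2.$$
Write $v=\|\dot{\bar x}\|$ and $\omega=\lambda\sigma$. By (5), $\gamma\nabla\tilde f(\bar x)=e-\dot{\bar x}$. Therefore
$$\dot V\le-v^2+\tfrac32v\omega-\omega^2\le-\tfrac14(v^2+\omega^2),\tag{15}$$
$$\|\nabla V\|^2\le(v+\omega)^2+\omega^2\le3(v^2+\omega^2),\qquad \|\dot\xi\|^2=v^2+(\tfrac v2-\omega)^2\le2(v^2+\omega^2).\tag{16}$$
These inequalities give the angle condition of Theorem 1 ii) with $c=1/10$. If $\nabla V(\xi)=0$, then $\dot V=0$, and (15)–(16) force $\dot\xi=0$. Hence, for every minimizer $x^*$ of $\tilde f$,
$$\int_0^\infty\|\dot\xi\|\,dt\le\frac{\|\bar x(0)-x^*\|+w(0)}{\kappa_{m+1}(1/20)}.\tag{17}$$

i) By (17), $\xi$ has a limit $\xi_\infty$. Inequalities (15)–(16) give
$$\dot V\le-\tfrac1{12}\|\nabla V\|^2.\tag{18}$$
Since $V\ge0$, it follows that $\nabla V(\xi_\infty)=0$. Thus $\bar x$ tends to a minimizer and $\sigma\to0$, so $\mathbf q_a,\mathbf q_b\to0$. The average $\bar z$ is constant. By the definition of $\mathbf q_\nu$, the state converges to a point satisfying (4).

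ii) Below, $C'$ denotes constants with the dependence allowed for $C$. We have $\|\dot{\mathbf z}\|=\beta\|\mathbf L\mathbf x_\perp\|\le C'\sigma$. Subtracting the two equations in (6) cancels their last terms and gives $\|\dot{\mathbf x}_\perp\|\le C'\sigma$. Moreover,
$$\lambda\int_0^\infty\sigma\,dt\le w(0)+\frac12\int_0^\infty v\,dt.$$
By (17), the length of the trajectory is at most $C'(\|\bar x(0)-x^*\|+w(0))$. As a function of the state, $w$ is $C'$-Lipschitz and vanishes on $\mathcal E$. This proves the bound.

iii) By convexity, $V(\xi)\le\|\nabla V(\xi)\|\,\|\xi-\xi_\infty\|$. Unless $V$ reaches zero, (18) gives
$$\frac{d}{dt}\frac1V\ge\frac1{12\|\xi-\xi_\infty\|^2}\longrightarrow\infty.$$
In either case $V=o(1/t)$, and so $\|\mathbf x_\perp\|^2\le C'\sigma^2=o(1/t)$. Since $\nabla\tilde f$ is $l$-Lipschitz,
$$\tilde f(x_i)-\tilde f^*\le2\big(\tilde f(\bar x)-\tilde f^*\big)+l\|x_i-\bar x\|^2=o(1/t).\qquad\square$$

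**Remark 4.** If $\tilde f$ is $\mu$-strongly convex, (18) gives $\dot V\le-\frac16\min\{\gamma\mu,\lambda\}V$. The exponential convergence proved in [4] is thus recovered under a gain condition that does not involve $\mu$.

The argument also works in discrete time and on switching networks. Consider the gradient tracking method of [21],
$$x_i^{k+1}=\sum_jW^k_{ij}x_j^k-\gamma y_i^k,\qquad y_i^{k+1}=\sum_jW_{ij}^ky_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k),$$
with $y_i^0=\nabla f_i(x_i^0)$.

**Corollary 1.** *Let Assumption 1 hold. Suppose that each $W^k$ is doubly stochastic and $\|W^k-\mathbf 1\mathbf 1^\top/N\|\le1-\delta$, where $\delta\in(0,1]$. If $\gamma>0$ and $\gamma\max_il_i\le\delta^2/16$, then all $x_i^k$ converge to the same solution of (1).*

**Proof.** Use the weights $r_i=1/N$. Put $F=\tilde f/N$, $\epsilon=\gamma\max_il_i$, $X_k=\|\mathbf x^k_\perp\|_r$, $Y_k=\gamma\|\mathbf y^k_\perp\|_r$ and $v_k=\|\bar x^{k+1}-\bar x^k\|$. The average of $y_i^k$ equals that of $\nabla f_i(x_i^k)$. Hence $\bar x^{k+1}-\bar x^k=-\gamma\nabla F(\bar x^k)+e_k$ with $\|e_k\|\le\epsilon X_k$. Also,
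$$X_{k+1}\le(1-\delta)X_k+Y_k,\qquad Y_{k+1}\le(1-\delta)Y_k+\epsilon(2X_k+Y_k+v_k).$$
With $w_k=X_k+4Y_k/\delta$ and $\lambda=\delta/2$, we obtain $w_{k+1}\le(1-\lambda)w_k+v_k/2$ and $\|e_k\|\le\lambda w_k$.

Define $\sigma_{k+1}=(1-\lambda)\sigma_k+v_k/2$ with $\sigma_0=w_0$, so that $w_k\le\sigma_k$. Let $\omega_k=\lambda\sigma_k$, $\xi_k=(\bar x^k,\sigma_k)$ and $V=\gamma F+\lambda\sigma^2/2$. Convexity of the square gives $\omega_{k+1}^2\le(1-\lambda)\omega_k^2+\lambda v_k^2/4$. Together with the smoothness of $F$, this yields
$$V(\xi_{k+1})-V(\xi_k)\le-\tfrac{27}{32}v_k^2+v_k\omega_k-\tfrac12\omega_k^2\le-\tfrac3{32}(v_k^2+\omega_k^2).$$
The bounds (16) hold with $\xi_{k+1}-\xi_k$ in place of $\dot\xi$. Theorem 1 i) therefore applies with $c=1/27$, and $\xi_k$ converges. Since $v_k^2+\omega_k^2$ is summable, $\nabla F(\bar x^k)\to0$ and $X_k\to0$. $\square$

## 5 An example with large overshoot

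Condition (3) does not involve $m$, whereas the constant in Theorem 2 ii) does. This section shows that the dependence is unavoidable.

We use Tikhonov's theorem [22, Theorem 11.1] in the following form. Consider a smooth system $x'=A(x,p,\eta)$, $\eta p'=B(x,p,\eta)$ with fixed initial data. Suppose that, for frozen $x$, the system $\dot p=B(x,p,0)$ has an equilibrium $p^*(x)$ that is smooth in $x$ and globally exponentially stable uniformly in $x$. Then, as $\eta\downarrow0$, the component $x$ converges to the solution of $x'=A(x,p^*(x),0)$, uniformly on each compact interval where that solution exists.

**Theorem 3.** *Fix a digraph satisfying Assumption 2, and fix $l,\alpha,\beta,\gamma>0$ satisfying (3). There is $\theta>0$ such that, for every $m\ge2$, there are smooth costs with $l_i\le lr_i$ and a convex quadratic sum for which the origin is an equilibrium of (2), and a solution with $\mathbf z(0)=0$ and $\mathbf x(0)\ne0$ satisfies*
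$$\sup_{t\ge0}\|\mathbf x(t)\|_r\ge\frac\theta8\sqrt{m-1}\;\|\mathbf x(0)\|_r.$$

**Proof.** The coordinates of a quadratic will descend one after another. Masks with zero sum will convert part of each descent into a drift along the line of minimizers.

*The costs.* Let $s$ be a positive multiple of the first column of $L^2$, scaled so that $|s_i|\le1$. Then $r^\top s=0$. The number $\langle s,L^{-2}s\rangle_r$ is a positive multiple of $(L^2)_{11}=L_{11}^2+\sum_ja_{1j}a_{j1}>0$. Set
$$\varepsilon=\frac{\gamma^2}\beta\langle s,L^{-2}s\rangle_r>0.$$
By (3), $\varepsilon l^2\le1/16$. Fix a nonzero smooth function $\phi_0$ with compact support in $(0,1)$ and $|\phi_0''|\le l/8$. Put $\theta=2\varepsilon\int(\phi_0'')^2\in(0,1/2)$. For an integer $J\ge1$, let
$$\phi(u)=J^{-2}\sum_{i=0}^{J-1}\phi_0\big(J(u-1)-i\big).$$
This function is supported in $(1,2)$ and satisfies $|\phi''|\le l/8$ and $2\varepsilon\int(\phi'')^2=\theta$. Both $\phi$ and $\phi'$ tend uniformly to zero as $J\to\infty$.

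Let $n=m-1$, write $x=(y,\zeta)\in\mathbb R^n\times\mathbb R$, and put $x^0=(4\cdot\mathbf 1,0)$. The boxes
$$B_k=\{y\in[0,4]^n:\ 1\le y_k\le5/2,\ \ y_j\ge3\text{ for all }j>k\},\qquad k=1,\dots,n,$$
are pairwise disjoint and contain neither $0$ nor $4\cdot\mathbf 1$. Choose smooth functions $\chi_k:\mathbb R^n\to[0,1]$, equal to $1$ near $B_k$, whose compact supports are disjoint and avoid these two points. Define
$$Q(x)=\frac12\sum_{k=1}^n10^{-k}y_k^2,\qquad u_k=y_k+\zeta+(k-1)\theta,\qquad \psi(x)=\sum_{k=1}^n\chi_k(y)\phi(u_k).$$
The Hessian $H=\nabla^2\psi$ has norm at most $l/4+O(1/J)$. Fix $J$ so that $\|H\|\le l/2$ everywhere. For $0<\eta\le\gamma l/2$, take
$$f_i=r_i\Big(\frac\eta\gamma Q+s_i\psi\Big).$$
Then $\nabla f_i$ is $lr_i$-Lipschitz, $\tilde f=\eta Q/\gamma$, and the origin is an equilibrium. Start from $\mathbf x(0)=\mathbf 1\otimes x^0$ and $\mathbf z(0)=0$, so that $\mathbf q_a(0)=\mathbf q_b(0)=0$.

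*The slow limit.* Let a prime on a state variable denote differentiation in $\tau=\eta t$. Put $\mathbf p_\nu=\mathbf q_\nu/\eta$, $\mathbf X=(\mathbf p_a-\mathbf p_b)/d$ and
$$E_i=\int_0^1\nabla^2\bar f_i(\bar x+u\eta X_i)\,X_i\,du.$$
Equations (5)–(6) become the smooth system
$$\bar x'=-\nabla Q(\bar x)-\gamma\bar E,\qquad \eta\mathbf p_\nu'=-\nu\mathbf L\mathbf p_\nu-\nu\gamma\mathbf E_\perp+\gamma(L^{-1}s)\otimes H(\bar x)\bar x',\tag{19}$$
where the first equation is substituted into the second.

At $\eta=0$ we have $E_i=s_iH(\bar x)X_i$, so the frozen fast system is affine. The computation of Lemma 2 applies to its homogeneous part, with $\dot{\bar x}$ replaced by $e=-\gamma\bar E$. It gives $\dot w\le-\lambda w/2$, uniformly in $\bar x$. The frozen system therefore has a unique equilibrium, which satisfies the hypotheses of Tikhonov's theorem.

At this equilibrium, divide the two fast equations by $\nu$ and subtract them. The result is $\mathbf X=-(\gamma/\beta)(L^{-2}s)\otimes H\bar x'$. The reduced equation is thus
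$$x'=-\nabla Q(x)+\varepsilon H(x)^2x',\qquad x(0)=x^0.\tag{20}$$
It is a smooth ordinary differential equation because $\varepsilon\|H\|^2<1$.

*Solving the reduced equation.* We build the solution in $n$ phases. Phase $k$ starts with $\zeta=-(k-1)\theta$ and $y_k\ge3$. It follows (20), with $\psi$ replaced by $\phi(u_k)$, until $u_k=1$. With $\vartheta=2\varepsilon\phi''(u_k)^2\le1/4$, the equations of this phase are
$$(1-2\vartheta)u_k'=-10^{-k}y_k,\qquad \zeta'=\vartheta u_k',\qquad y_k'=(1-\vartheta)u_k',\qquad y_j'=-10^{-j}y_j\quad(j\ne k).$$
All coordinates are nonincreasing, and $y_k-\theta\le u_k\le y_k$. Throughout the phases,
$$4\exp(-2\cdot10^{-j}\tau)\le y_j\le4\exp(-10^{-j}\tau)\qquad\text{for all }j.$$
Hence phase $k$ ends by time $10^k\ln4$, and until then $y_j\ge4^{4/5}>3$ for $j>k$. During the phase, $\zeta$ falls by exactly $2\varepsilon\int(\phi'')^2=\theta$. The next phase therefore starts as required.

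It remains to justify the replacement of $\psi$. During phase $k$, we have $u_j\le1$ for $j<k$, and $u_j\ge y_j>3$ for $j>k$. Whenever $u_k\in[1,2]$, we also have $y\in B_k$. Thus $\psi=\phi(u_k)$ near the curve, and the curve solves (20).

After phase $n$, we have $\zeta=-n\theta$. For small $\eta$, Tikhonov's theorem gives a time at which $\|\mathbf x\|_r\ge\|\bar x\|\ge n\theta/2$. Since $\|\mathbf x(0)\|_r=4\sqrt n$, the theorem follows. $\square$

**Remark 5.** Suppose that a storage function is nonincreasing along (2) and lies between $c_1$ and $c_2$ times the squared distance to an equilibrium, measured in $\|\cdot\|_r$. For the example above, Theorem 3 forces $c_2/c_1\ge\theta^2(m-1)/64$. No positive definite quadratic storage function with a fixed matrix $P\otimes I_m$, such as those in [2, 4], can therefore cover Assumption 1, however small the constant gain $\gamma$ is.

## 6 Conclusion

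Convexity of the global cost and existence of a minimizer suffice for the constant-gain primal-dual algorithm to converge with smooth nonconvex local costs on any strongly connected digraph. The proof combines a convex storage function with a finite-length theorem that holds for every positive angle constant. The admissible gain is independent of the dimension, but the worst-case overshoot is not. Our upper bound on the overshoot grows like a tower of exponentials in the dimension, while our lower bound grows like its square root. The true order remains open.

## References

[1] J. Wang and N. Elia. Control approach to distributed optimization. *Proc. Allerton Conference*, 2010.

[2] B. Gharesifard and J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Trans. Automatic Control*, 59(3), 2014.

[3] S. S. Kia, J. Cortés and S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55, 2015.

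[4] W. Li, P. J. Antsaklis and H. Lin. Primal-dual algorithm for distributed optimization: A dissipativity-based perspective. arXiv:2602.07196, 2026.

[5] Z. Li, Z. Ding, J. Sun and Z. Li. Distributed adaptive convex optimization on directed graphs via continuous-time algorithms. *IEEE Trans. Automatic Control*, 63(5), 2018.

[6] H. Ye, L. Luo, Z. Zhou and T. Zhang. Multi-consensus decentralized accelerated gradient descent. *J. Machine Learning Research*, 24, 2023.

[7] X. Yi, S. Zhang, T. Yang, T. Chai and K. H. Johansson. Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization. *IEEE Trans. Automatic Control*, 67(8), 2022.

[8] S. Gade and N. H. Vaidya. Distributed optimization of convex sum of non-convex functions. arXiv:1608.05401, 2016.

[9] P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal and Information Processing over Networks*, 2(2), 2016.

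[10] A. Daneshmand, G. Scutari and V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. *SIAM J. Optimization*, 30(4), 2020.

[11] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimization*, 16(2), 2005.

[12] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

[13] J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Trans. American Mathematical Society*, 362(6), 2010.

[14] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

[15] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

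[16] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geometric Analysis*, 25, 2015.

[17] E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. *J. London Mathematical Society*, 96(2), 2017.

[18] A. Daniilidis, R. Deville and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optimization Theory and Applications*, 182, 2019.

[19] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos and S. W. Umboh. Nested convex bodies are chaseable. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[20] Z.-P. Jiang and L. Praly. Design of robust adaptive controllers for nonlinear systems with dynamic uncertainties. *Automatica*, 34(7), 1998.

[21] A. Nedić, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optimization*, 27(4), 2017.

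[22] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
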